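# GUMBEL LIMITS FOR THE STANDARDIZED MULTIVARIATE EMPIRICAL PROCESS UNDER CONDITIONS ON KENDALL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Berk-Jones statistic; Darling-Erdős theorem; empirical process; Gumbel distribution; Kendall function.

## ABSTRACT

Let $X$ have a continuous distribution function $F$ on $\mathbb R^d$, and let $K$ be the distribution function of $F(X)$. We show that the sup-norm of the standardized empirical process has a Gumbel limit, for some norming constants, if and only if $K(s)=o(s\log\log(1/s))$. For $d\ge2$ this excludes independent coordinates. However, the likelihood ratio version of the statistic and its lightly trimmed versions have Gumbel limits whenever the analogue of $K$ for the maximum of $d$ observations equals $s^d(\log(1/s))^{\gamma+o(1)}$ for some $\gamma\ge0$. For $d\le3$ it suffices that $K(s)=s(\log(1/s))^{\gamma+o(1)}$. No density or smoothness is required. The centering constants are found to first order in general, and explicitly for independent coordinates.

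## 1. INTRODUCTION AND MAIN RESULTS

Consider independent random vectors $X_1,X_2,\dots$ in $\mathbb R^d$ with a common continuous distribution function $F$. Write $F_n$ for the empirical distribution function of the first $n$ of them, and $\alpha_n=n^{1/2}(F_n-F)$. We study the statistics
$$T_n=\sup_{0<F(t)<1}\frac{|\alpha_n(t)|}{(F(t)(1-F(t)))^{1/2}},\qquad \hat T_n=\sup_{0<F_n(t)<1}\frac{|\alpha_n(t)|}{(F_n(t)(1-F_n(t)))^{1/2}},$$
and their likelihood ratio counterpart
$$R_n=\sup_{0<F(t)<1}nI(F_n(t),F(t)),\qquad I(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}.$$
The trimmed statistics $T_n(k)$ and $\hat T_n(k)$ are obtained by restricting $F(t)$, respectively $F_n(t)$, to $(k/n,1-k/n)$. Throughout, $P(\Gamma\le x)=\exp(-e^{-x})$.

In dimension one all three statistics obey a theorem of the type of Darling and Erdős (1956). With $b_n=\log\log n+\frac12\log\log\log n-\frac12\log(\pi/4)$, Jaeschke (1979) and Eicker (1979) proved that
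$$(2b_n)^{1/2}S_n-2b_n\to_d\Gamma \tag{1.1}$$
for $S_n=T_n$ and $S_n=\hat T_n$. Also
$$R_n-b_n\to_d\Gamma; \tag{1.2}$$
see Berk and Jones (1979) and Wellner and Koltchinskii (2003).

Einmahl (1996) discovered that the result for $T_n$ can break down when $d\ge2$. If $F$ has a continuous, strictly positive density on $[0,1]^d$, then a single observation determines the behaviour of $T_n$, and
$$T_n/(\log n)^{(d-1)/2}\to_d((d-1)!\,Y)^{-1/2}, \tag{1.3}$$
with $Y$ standard exponential. He also noted that (1.1) survives for the uniform distribution on the diagonal of the unit square, whereas $T_n=\infty$ for that on the antidiagonal. This raises two questions. For which distributions does Jaeschke's theorem hold? Where it fails, can a Gumbel law be recovered by reducing the influence of single observations?

Almost sure bounds for the uniform distribution are given in Einmahl and Mason (1985). Alexander (1987) and Giné and Koltchinskii (2006) determine rates of growth for general distributions and classes of sets, but not extreme value laws. Chernozhukov, Chetverikov and Kato (2014) approximate suitably trimmed suprema by Gaussian ones. The classical limit theory for Gaussian suprema (Piterbarg (1996)) rests on a local expansion of the covariance, which a general $F$ does not provide.

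Our conditions involve only the Kendall functions
$$K_j(s)=P(F(X_1\vee\dots\vee X_j)\le s),\qquad K=K_1,$$
where $\vee$ is the componentwise maximum. The ratio $K(s)/s$ is essentially Alexander's capacity function for orthants. We begin with the second question.

**THEOREM 1.** *Let $F$ be a continuous distribution function on $\mathbb R^d$ such that, for some $\gamma\in[0,\infty)$,*
$$K_d(s)=s^d(\log(1/s))^{\gamma+o(1)}\qquad(s\downarrow0). \tag{1.4}$$
*Then (1.2) holds with constants $b_n=b_n(F)\sim(1+\gamma)\log\log n$. If $k_n/\log\log n\to\infty$ and $k_n=O(\log n)$, then (1.1) holds, with the same constants, for $S_n=T_n(k_n)$ and $S_n=\hat T_n(k_n)$.*

*For $d\le3$, condition (1.4) is implied by*
$$K(s)=s(\log(1/s))^{\gamma+o(1)}\qquad(s\downarrow0). \tag{1.5}$$

The first question has a complete answer.

**THEOREM 2.** *For a continuous distribution function $F$ on $\mathbb R^d$ the following are equivalent:*

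(i) *$(T_n-\tau_n)/a_n\to_d\Gamma$ for some constants $a_n>0$ and $\tau_n$;*

(ii) *$T_n/\tau_n\to_P1$ for some constants $\tau_n>0$;*

(iii) *$K(s)=o(s\log\log(1/s))$ as $s\downarrow0$.*

*In this case (1.4) holds with $\gamma=0$, and (1.1) holds for $S_n=T_n$ and $S_n=\hat T_n$ with the constants of Theorem 1.*

**COROLLARY.** *If $d\ge2$ and $F$ is a product of continuous marginals, then Theorem 1 applies with*
$$b_n=d\log\log n+(d-\tfrac12)\log(d\log\log n)-\log(d!\sqrt\pi). \tag{1.6}$$

*Remark 1.* For the uniform distribution on $[0,1]^d$, the variable $-d\log F(X_1\vee\dots\vee X_d)$ is gamma distributed with shape $d$, so (1.4) holds with $\gamma=d-1$. By comparison, the same is true for every density on the cube that lies between two positive constants. Thus Theorem 1 covers the whole class in (1.3), even without continuity of the density.

*Remark 2.* A bivariate extreme value distribution has $K(s)=s+(1-\tau)s\log(1/s)$, where $\tau$ is Kendall's tau (Ghoudi, Khoudraji and Rivest (1998)), so (1.5) holds. A bivariate Archimedean copula with smooth generator $\phi$ has $K(s)=s-\phi(s)/\phi'(s)$ (Genest and Rivest (1993)). Hence every $\gamma$, and both sides of the threshold in (iii), occur in the plane. In any dimension, if the copula of $F$ is at least $\delta u$ at $(u,\dots,u)$ for all $u$, then $K(s)\le ds/\delta$. Lower tail dependence therefore guarantees (iii).

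*Remark 3.* The last assertion of Theorem 1 is false for $d=4$. Let $U,V$ be independent and uniform on $[0,1]$, and let $X_1$ equal $(U,V,U-1,U-1)$ or $(U-1,U-1,U,V)$ according to an independent fair coin. Then $F(X_1)=UV/2$, so $K(s)$ is of order $s\log(1/s)$. But $F(t)=(t_1t_2+t_3t_4)/2$ on $[0,1]^4$, so $K_4(s)$ is of order $s^4(\log(1/s))^2$. Hence $b_n\sim3\log\log n$.

*Remark 4.* We do not claim that (1.4) is necessary for (1.2), and we have no closed formula for $b_n$ for general $F$. The proof defines $b_n$ through a Gaussian supremum. A combinatorial alternative for orthants (Proposition 1) gives the tail of that supremum on a logarithmic scale, and Ehrhard's concavity theorem sharpens this to the Gumbel law. Ehrhard's theorem has been used before to bound densities of Gaussian maxima; see, e.g., Vijaykumar (2026).

## 2. PROOFS

Transforming the marginals changes neither the $K_j$ nor, almost surely, the statistics. We therefore assume that the law $\mu$ of $X_1$ has uniform-$[0,1]$ marginals. Let $\mu_n$ be the empirical measure, $\alpha_n(C)=n^{1/2}(\mu_n(C)-\mu(C))$, and let $W$ be Gaussian white noise with $EW(C)W(C')=\mu(C\cap C')$. The standard normal distribution function is $\Phi$. Put
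$$L=\log n,\qquad \ell=\log L,\qquad \omega=\exp(\ell^2),$$
so that $\omega$ grows faster than every power of $L$. The letter $c$ denotes positive constants, not depending on $n$ or $s$.

Let $\mathcal C$ consist of those orthants $[0,t]$ and complements of orthants in $[0,1]^d$ whose measure lies in $(0,\frac12]$, and set $\mathcal C(r,s)=\{C\in\mathcal C:r<\mu(C)\le s\}$. Our statistics are suprema over subclasses of $\mathcal C$. (For $\hat T_n$ this uses $K(0)=0$, which follows from (1.4) by (2.3) and (2.8) below.) By right-continuity they do not change if $t$ is restricted to rational points, and all random suprema are understood in this way.

Every member of $\mathcal C(0,s)$ is contained in
$$D(s)=\{x:F(x)\le s\ \text{ or }\ \max_jx_j\ge1-s\},\qquad\text{and}\qquad \mu(D(s))\le K(s)+ds. \tag{2.1}$$
Given a Borel set $D$ and $\eta>0$, cut $D$ in each coordinate direction into strips of measure at most $\eta/d$. Rounding $t$ down and up to the resulting grid gives at most
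$$2(1+d\mu(D)/\eta)^d \tag{2.2}$$
brackets $C^-\subset C^+$ with $\mu(C^+\setminus C^-)\le\eta$, such that every $C\in\mathcal C$ with $C\subset D$ satisfies $C^-\subset C\subset C^+$ for one of them.

For $0<s\le\frac12$, let $N(s)$ be the least number of Borel sets of measure at most $2ds$ such that each member of $\mathcal C(0,s)$ is contained in one of them. We call these sets containers. Then
$$K(s)/(2ds)\le N(s)\le2(1+d\mu(D(s))/s)^d. \tag{2.3}$$
The upper bound follows from (2.2). The lower bound holds because $F(x)\le s$ implies $x\le t$ for some $t$ with $F(t)=s$.

For $p\le\frac12$, Taylor's formula gives
$$(a-p)^2\le2(a\vee p)I(a,p),\qquad\text{hence}\qquad a\vee p\le2(a\wedge p)+8I(a,p), \tag{2.4}$$
and, uniformly in $p$ as $a/p\to1$,
$$2I(a,p)=\frac{(a-p)^2}{p(1-p)}\bigl(1+O(|a/p-1|)\bigr). \tag{2.5}$$

We use four known results. The first is the entropy bound for Vapnik-Chervonenkis classes (van der Vaart and Wellner (1996), Corollary 2.2.8 and Theorems 2.6.7 and 2.14.1).

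**FACT 1.** For every Borel set $D$, both $E\sup_{\mathcal C}|\alpha_n(C\cap D)|$ and $E\sup_{\mathcal C}|W(C\cap D)|$ are at most $c(d)\mu(D)^{1/2}$.

**FACT 2** (Gaussian concentration and Bousquet's inequality; Boucheron, Lugosi and Massart (2013), Theorems 5.8 and 12.5). Let $\mathcal D\subset\mathcal C$ and $y>0$.

(a) If $\mu(C)\le\sigma^2$ on $\mathcal D$ and $Z=\sup_{\mathcal D}|W(C)|$, then $P(Z\ge EZ+y)\le\exp(-y^2/(2\sigma^2))$.

(b) If $\mu(C)(1-\mu(C))\le\sigma^2$ on $\mathcal D$ and $Z=\sup_{\mathcal D}|\alpha_n(C)|$, then
$$P(Z\ge EZ+y)\le\exp\Bigl(-\frac{y^2}{2\sigma^2+(4EZ+y)n^{-1/2}}\Bigr).$$

**FACT 3** (Ehrhard (1983)). If $U$ is the almost surely finite supremum of countably many jointly Gaussian variables, then $\Phi^{-1}(P(U\le v))$ is concave in $v$.

**FACT 4** (a special case of Chernozhukov, Chetverikov and Kato (2014), Corollary 2.2). Let $\mathcal F$ be a countable class of functions with $\mu$-mean 0 and variance 1, bounded in absolute value by $\kappa\in[1,n^{1/2}]$. Suppose that for $0<\varepsilon\le1$ its $L_2(Q)$ covering numbers at radius $\varepsilon\kappa$ are at most $(A/\varepsilon)^v$, uniformly over probability measures $Q$. Then $Z=\sup_{\mathcal F}\alpha_n(f)$ can be coupled with a copy $\tilde Z$ of the supremum of the centered Gaussian process with the same covariance, so that for $n\ge3$
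$$P\bigl(|Z-\tilde Z|>cL^{3/2}(\kappa^2/n)^{1/6}\bigr)\le c/L,\qquad c=c(A,v).$$

The main new tool for Theorem 1 says that small orthants either have an economical cover or can be enlarged in many separate ways. To state it we need some terminology.

A *tree* of shape $(k_1,\dots,k_d)$ is a family of $k_1\cdots k_d$ boxes $[a,b]=\prod_j[a_j,b_j]\subset[0,1]^d$, possibly degenerate, formed as follows. There are $k_1$ disjoint choices for the first side; for each of them there are $k_2$ disjoint choices for the second side; and so on.

Fix $\Lambda\ge2$, an integer $h\ge2$ and a continuous, componentwise nondecreasing $G:[0,1]^d\to[0,\infty)$. The tree has *level* $\rho$ for $G$ if each of its boxes satisfies
$$G(a)\le\rho,\qquad G(a_1,\dots,a_{j-1},b_j,a_{j+1},\dots,a_d)\ge\Lambda\rho\quad\text{whenever }k_j>1.$$
It has *order* $m$ if the $k_j$ are powers of $h$ with product $h^m$. It lies *above* a set $\mathcal A$ if each lower corner $a$ dominates a point of $\mathcal A$ componentwise.

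**PROPOSITION 1.** *For integers $d,J\ge1$ there is an integer $c=c(d,J)$ such that, for all $\Lambda,h,G$ as above, $s>0$ and $\mathcal A\subset\{G\le s\}$, at least one of the following holds.*

(a) *There is a tree of order $J$ above $\mathcal A$ with level $\Lambda^is$, for some integer $0\le i\le c$.*

(b) *There are at most $ch^{J+d-1}$ points in $\{G\le\Lambda^cs\}$ such that each point of $\mathcal A$ is dominated by one of them.*

PROOF. For $d=1$ and nonempty $\mathcal A$, the point $\sup\mathcal A$ gives (b). Let $d\ge2$, and let $c'$ serve in dimension $d-1$ for all orders up to $J$. Take $c\ge(J+2)(c'+1)$ and suppose that (a) fails. Write points as $(p,x)$ with $x\in[0,1]^{d-1}$, put $s_i=\Lambda^{i(c'+1)}s$, and for $p<q$ define
$$\mathcal A_i(p,q)=\{x:(p_0,x)\in\mathcal A\text{ for some }p_0\le p,\ \ G(p,x)\le s_i,\ \ G(q,x)\ge s_{i+1}\}.$$
For $0\le m\le J$, call $[p,q]$ *$m$-rich* if, for some $0\le i\le J+1$ and $0\le i'\le c'$, the function $G(p,\cdot)$ has a tree of order $m$ and level $\Lambda^{i'}s_i$ above $\mathcal A_i(p,q)$.

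There are at most $c_1=c_1(d,J)$ possibilities for $i$, $i'$ and the shape. Suppose that $h^{J-m}$ disjoint $m$-rich intervals shared these data. Used as first sides, they would give a tree as in (a), because $G$ is monotone and $s_{i+1}\ge\Lambda^{i'+1}s_i$. So there is no $J$-rich interval, and there are no $c_1h^{J-m}$ disjoint $m$-rich intervals.

A family of compact intervals without $k$ disjoint members can be pierced by fewer than $k$ points. This is Gallai's classical observation for finite families, and it extends by compactness. Hence there are sets
$$Q_0\supset Q_1\supset\dots\supset Q_J=\{1\},\qquad \#Q_m\le3c_1h^{J-m},$$
such that $Q_m$ meets every $m$-rich interval.

Take $(p_0,x)\in\mathcal A$ and let $\beta_i=\max\{p:G(p,x)\le s_i\}$. Then $G(\beta_i,x)=s_i$ unless $\beta_i=1$. The interval $[p_0,\beta_1]$ contains 1 or is 0-rich, so it meets $Q_0$. For $1\le i\le J+2$ let $m_i$ be the largest $m$ such that $[p_0,\beta_i]$ meets $Q_m$. The $m_i$ are nondecreasing and lie in $\{0,\dots,J\}$, so $m_i=m_{i+1}=m$ for some $i\le J+1$. Choose $p\in Q_m\cap[p_0,\beta_i]$ and give $(p_0,x)$ the label $(i,m,p)$.

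Fix a label, and let $\mathcal A'$ be the set of $x$ that occur with it. Then $G(p,\cdot)\le s_i$ on $\mathcal A'$. We claim that $G(p,\cdot)$ has no tree above $\mathcal A'$ of order $(m+1)\wedge J$ and level $\Lambda^{i'}s_i$ with $0\le i'\le c'$.

If $m=J$, adding the first side $[p,p]$ to such a tree would give (a). If $m<J$, then for every point with this label the interval $[p,\beta_{i+1}]$ misses $Q_{m+1}$. In particular $\beta_{i+1}<1$, so $G(\beta_{i+1},x)=s_{i+1}$. A tree above $\mathcal A'$ lies above finitely many of its points; let $q$ be the largest of their values $\beta_{i+1}$. Then $[p,q]$ would be $(m+1)$-rich and miss $Q_{m+1}$, which is impossible. This proves the claim.

By induction, $\mathcal A'$ is dominated by at most $c'h^{m+d-1}$ points $y$ with $G(p,y)\le\Lambda^{c'}s_i$. The points $(p,y)$ dominate all points of $\mathcal A$ with the given label. Summing over labels gives at most $3(J+1)^2c_1c'h^{J+d-1}$ points. So (b) holds if $c$ was also chosen at least $3(J+1)^2c_1c'$. □

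**PROPOSITION 2.** *Suppose that $F$ has a tree with $M$ boxes and level $\rho$, where $0<\Lambda\rho\le\frac14$. Then*
$$K_d(\Lambda\rho)\ge M(\rho/d)^d, \tag{2.6}$$
*and for $x\ge1\vee\log M$,*
$$P\Bigl(\sup_{\mathcal C(\rho/2,\,2\Lambda\rho)}\frac{W(C)}{\mu(C)^{1/2}}\ge(2x(1-1/\Lambda))^{1/2}\Bigr)\ge c(d)Mx^{-d/2}e^{-x}. \tag{2.7}$$

PROOF. By mean square continuity, the supremum in (2.7) is almost surely at least the value at any fixed orthant with measure in $[\rho,\Lambda\rho]$, rational or not. If $M=1$, a single orthant of measure $\rho$ gives both claims. Otherwise let $B=\{j:k_j>1\}$, and take $r_j>0$, $j\in B$, with sum $(\Lambda-1)\rho$.

For each box $[a,b]$, start at $a$ and run through $j\in B$ in decreasing order, each time raising the $j$-th coordinate until $F$ has grown by $r_j$. An increment of $F$ in one coordinate is nondecreasing in the others, so we never need to pass $b_j$. The result is an orthant $C$ with $\rho\le\mu(C)\le\Lambda\rho$. It is the disjoint union of $[0,a]$ and slabs
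$$S_j\subset\{y:y_i\le a_i\text{ for }i<j,\ \ a_j<y_j\le b_j\},\qquad\mu(S_j)=r_j,\quad j\in B.$$

First take the $r_j$ equal. The events $\{X_j\in S_j$ for $j\in B$, $X_j\in C$ for the other $j\le d\}$ are disjoint for different boxes, since the first sides in which two boxes differ are disjoint. Each has probability at least $(\rho/d)^d$ and implies $F(X_1\vee\dots\vee X_d)\le\Lambda\rho$. This proves (2.6).

For (2.7) put
$$x_j=x\frac{\log k_j}{\log M},\qquad r_j=(\Lambda-1)\rho\frac{x_j}x,\qquad q_j=1-\Phi((2x_j)^{1/2}).$$
Then $cx^{-1/2}e^{-x_j}\le q_j\le1/k_j$. Say that a box *passes stage $j$* if $W([0,a])\ge0$ and $W(S_i)\ge(2x_ir_i)^{1/2}$ for all $i\in B$ with $i\ge j$. Let $\pi_j$ be the minimum, over all choices of the first $j-1$ sides, of the probability that some box with these sides passes stage $j$. Clearly $\pi_{d+1}\ge\frac12$, and $\pi_j=\pi_{j+1}$ for $j\notin B$.

Let $j\in B$. Fix the first $j-1$ sides, and list the possible $j$-th sides $[a^u,b^u]$, $u\le k_j$, from left to right. Let $E_u$ be the event that some box with these $j-1$ sides and $j$-th side $[a^u,b^u]$ passes stage $j+1$. On $E_u$ select the first such box in a fixed enumeration, and let $E_u'\subset E_u$ be the event that it also passes stage $j$.

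The event $E_u$ and the selected box are determined by $W$ on $\{y_j\le a^u\}$. Given this part of $W$, the probability of $E_u'$ is $q_j1_{E_u}$. Moreover, $E_u'$ is determined by $W$ on $\{y_j\le b^u\}$. Thus $P(E_u'\cap E_{u'}')\le q_jP(E_u')$ for $u<u'$, and $Z=\sum_u1_{E_u'}$ satisfies
$$EZ\ge k_jq_j\pi_{j+1},\qquad EZ^2\le(1+2k_jq_j)EZ\le3EZ.$$
Since $P(Z>0)\ge(EZ)^2/EZ^2$, we get $\pi_j\ge k_jq_j\pi_{j+1}/3$. Hence $\pi_1\ge c(d)Mx^{-d/2}e^{-x}$. A box that passes stage 1 has
$$W(C)\ge\sum_{j\in B}(2x_jr_j)^{1/2}=(2x(\Lambda-1)\rho)^{1/2},$$
and (2.7) follows. □

We draw two consequences under (1.4). Fix $\varepsilon>0$ and $\Lambda\ge2$, write $\lambda=\log(1/s)$, and apply Proposition 1 with $G=F$, $\mathcal A=\{F\le s\}$ and $h=\lceil\lambda^\varepsilon\rceil$.

First let $J=\lfloor\gamma/\varepsilon\rfloor+1$. For small $s$, alternative (a) is excluded by (2.6) and (1.4), so (b) holds. Apply (2.2) with $\eta=s$ to each of the orthants provided by (b), and add the container $\{\max_jx_j\ge1-s\}$ for the complements. This gives $N(s)\le c\lambda^{\gamma+d\varepsilon}$. Since $\varepsilon$ is arbitrary, (2.1) and (2.3) now yield
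$$N_n:=\sup_{1/(n\omega)\le s\le1/2}N(s)\le L^{\gamma+o(1)},\qquad \mu(D(s))\le3dsN_n\ \text{ in this range}. \tag{2.8}$$

Next let $J=\lfloor\gamma/\varepsilon\rfloor-d$. If $J\ge1$, alternative (b) would give $K_d(s)\le c\lambda^{\gamma-\varepsilon}s^d$, so (a) holds for small $s$. If $J\le0$, take a single box with lower corner 0. In both cases, for all small $s$ there is a tree with $M$ boxes and level $\rho$, where
$$s\le\rho\le c(\varepsilon,\Lambda)s,\qquad\lambda^{\gamma-(d+1)\varepsilon}\le M\le\lambda^\gamma. \tag{2.9}$$

Now put $m_n=\lfloor L/\ell^2\rfloor-2$. Let $\mathcal M_n$ be the union of the *layers* $\mathcal C(\omega^{-j-1},\omega^{-j})$, $1\le j\le m_n$, and note that $\omega/n\le\omega^{-m_n-1}\le\omega^2/n$. Define
$$V_n=\sup_{C\in\mathcal M_n}|W(C)|/\mu(C)^{1/2}.$$

**PROPOSITION 3.** *Under (1.4) there are constants $u_n\sim(2(1+\gamma)\ell)^{1/2}$ such that $u_n(V_n-u_n)\to_d\Gamma$.*

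PROOF. We first reduce $V_n$ to a maximum of independent variables. Consider the index of the first layer whose supremum equals $V_n$. Some residue class modulo $\lceil\ell\rceil$ contains this index with probability at most $1/\ell$. Delete the layers in that class. What remains are at most $L$ blocks $\mathcal B_i=\mathcal C(r_i,s_i)$, each consisting of fewer than $\ell$ layers, with $s_{i+1}=r_i/\omega$.

Let $D_i=D(r_i/\omega)$, let $W_1,W_2,\dots$ be independent copies of $W$, independent of $W$, and set
$$U_i=\sup_{C\in\mathcal B_i}\frac{|W(C\setminus D_i)+W_i(C\cap D_i)|}{\mu(C)^{1/2}}.$$
The sets $D(s_i)\setminus D_i$ are disjoint, so the $U_i$ are independent. Each $U_i$ has the law of $\sup_{\mathcal B_i}|W(C)|/\mu(C)^{1/2}$. By Fact 1 and (2.8), the sum of the expected absolute differences between the $U_i$ and these suprema is at most $cL(N_n/\omega)^{1/2}$. Therefore
$$V_n=\max_iU_i+o_P(1/L). \tag{2.10}$$

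Write $p_i(v)=P(U_i>v)$. Each block is covered by $O(\ell^4)$ classes $\mathcal C(s/(1+1/\ell),s)$. Applying Facts 1 and 2(a) within each container of each such class, we find for fixed $y>0$
$$\max_ip_i(y\ell^{1/2})\le c\ell^4N_nL^{-y^2/2+o(1)}\le L^{\gamma-y^2/2+o(1)}. \tag{2.11}$$

For a bound in the other direction, fix $y>(2\gamma)^{1/2}$ and $\Lambda>2$. There are $L^{1-o(1)}$ blocks with $r_i\le n^{-1/2}$. For each of them take the tree in (2.9) with $s=2r_i$. For large $n$ we have $L/3\le\lambda\le L$ and $\mathcal C(\rho/2,2\Lambda\rho)\subset\mathcal B_i$. Use (2.7) with $x=y^2\ell/(2(1-2/\Lambda))$. Since $\varepsilon$ may be arbitrarily small and $\Lambda$ arbitrarily large,
$$\sum_ip_i(y\ell^{1/2})\ge L^{1+\gamma-y^2/2-o(1)}. \tag{2.12}$$

Put
$$y_0=(2(1+\gamma))^{1/2},\qquad g(y)=(y^2-2\gamma)^{1/2},\qquad H_i(y)=\ell^{-1/2}\Phi^{-1}(1-p_i(y\ell^{1/2})).$$
By (2.11), for each fixed $y>(2\gamma)^{1/2}$,
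$$\min_iH_i(y)\ge g(y)-o(1). \tag{2.13}$$
On a fixed neighbourhood of $y_0$ the $H_i$ are thus finite for large $n$. They are nondecreasing and, by Fact 3, concave, hence continuous there. By (2.11) and (2.12) we can choose $u_n\sim y_0\ell^{1/2}$ with $\sum_ip_i(u_n)=1$. Also $\max_ip_i(u_n-1)\to0$.

Call $i$ *relevant* if $p_i(u_n-1)\ge1/(\ell L)$. The other indices contribute at most $1/\ell$ to $\sum_ip_i(v)$ for $v\ge u_n-1$. The following estimates are uniform over relevant $i$.

Let $y_n=(u_n-1)\ell^{-1/2}$. Relevance gives $H_i(y_n)\le\sqrt2+o(1)=g(y_0)+o(1)$. Monotonicity and (2.13) give the reverse inequality. So $H_i$ asymptotically touches its smooth lower bound $g$ at $y_0$, and this determines its slope. Indeed, let $y_n\le y\le y_n+2\ell^{-1/2}$ and fix a small $\delta>0$. By concavity the right derivative satisfies
$$H_i'(y)\le\frac{H_i(y_n)-H_i(y_0-\delta)}{y_n-y_0+\delta}\le\frac{g(y_0)-g(y_0-\delta)}\delta+o(1).$$
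In particular $H_i(y)=g(y_0)+o(1)$, and therefore
$$H_i'(y)\ge\frac{H_i(y_0+\delta)-H_i(y)}{y_0+\delta-y}\ge\frac{g(y_0+\delta)-g(y_0)}\delta-o(1).$$
Letting $\delta\downarrow0$ shows that $H_i(y)H_i'(y)\to g(y_0)g'(y_0)=y_0$ uniformly. As $\Phi'(z)/(1-\Phi(z))\sim z$ for $z\to\infty$, it follows that
$$-(\log p_i)'(v)=(1+o(1))u_n\qquad\text{uniformly for }|v-u_n|\le1.$$
Consequently $\sum_ip_i(u_n+x/u_n)\to e^{-x}$ for every $x\in\mathbb R$. Thus $\prod_i(1-p_i(u_n+x/u_n))\to\exp(-e^{-x})$, and (2.10) completes the proof. □

The sets outside $\mathcal M_n$ are handled by the following inequality.

**PROPOSITION 4.** *Fix $\varepsilon\in(0,1)$. For all large $n$, all $0<s\le\frac12$ and all $\log\ell\le x\le\ell^2$,*
$$P\Bigl(\sup_{\mathcal C(s/2,s)}nI(\mu_n(C),\mu(C))>x\Bigr)\le\ell^{6d}N(s)e^{-(1-\varepsilon)x}.$$

PROOF. It suffices to treat the sets within one container. Suppose that $nI(\mu_n(C),p)>x$, where $p=\mu(C)$. Choose $a$ between $p$ and $\mu_n(C)$ with $nI(a,p)=x$.

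If $ns\ge\ell^4$, then $a/p\to1$ uniformly by (2.4). So (2.5) gives $\alpha_n(C)^2\ge(2-o(1))xp(1-p)$. Split $\mathcal C(s/2,s)$ into $O(\ell)$ classes on which $p(1-p)$ varies by a factor of at most $1+1/\ell$. By Facts 1 and 2(b), each class contributes probability at most $e^{-(1-o(1))x}$.

If $ns<\ell^4$, use the $O(\ell^{5d})$ brackets in (2.2) with $\eta=s\ell^{-5}$. By (2.4), $na\le10\ell^4$. For $|p'-p|\le\eta$ we have $|\partial I(a,p')/\partial p'|\le c(s+a)/s$, and hence
$$nI(a,p')\ge x-c/\ell\ge x-1>0.$$
In particular $|a-p|>\eta$. If $a>p$, then $\mu_n(C^+)\ge a>\mu(C^+)$, so that $nI(\mu_n(C^+),\mu(C^+))\ge x-1$. If $a<p$, the same conclusion holds for $C^-$. For a fixed set, this event has probability at most $2e^{1-x}$ by Chernoff's bound. A union bound finishes the proof. □

**PROOF OF THEOREM 1.** Let $T_n^\circ$ be the supremum defining $T_n$, restricted to $\mathcal M_n$. Apply Fact 4 to the functions
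$$\pm(1_C-\mu(C))/(\mu(C)(1-\mu(C)))^{1/2},\qquad C\in\mathcal M_n,$$
with $\kappa=2(n/\omega)^{1/2}$. They have the form $\beta1_C+\beta'$ with $|\beta|,|\beta'|\le\kappa$, so $A$ and $v$ depend only on $d$. The coupling error is $o_P(1/L)$. The approximating Gaussian process is the standardization of $W(C)-\mu(C)W([0,1]^d)$, whose sup-norm on $\mathcal M_n$ is $V_n+O_P(\omega^{-1/2})$. Proposition 3 therefore gives
$$u_n(T_n^\circ-u_n)\to_d\Gamma .$$

Set $b_n=u_n^2/2$. On $\mathcal M_n$ we have $|\mu_n(C)/\mu(C)-1|\le T_n^\circ\omega^{-1/2}$. By (2.5), the restriction of $R_n$ to $\mathcal M_n$ is $(T_n^\circ)^2/2+o_P(1)$, and that of $\hat T_n$ is $T_n^\circ+o_P(1/u_n)$. So (1.1) and (1.2) hold for the restrictions to $\mathcal M_n$. Since $k_n=o(\omega)$, trimming leaves these restrictions unchanged with probability tending to one.

Now consider $\mathcal C\setminus\mathcal M_n$. By (2.8), with probability tending to one $D(1/(n\omega))$ contains no observation, and then $nI=o(1)$ on $\mathcal C(0,1/(n\omega))$. The remaining sets lie in $O(\ell^2)$ classes $\mathcal C(s/2,s)$ with $s\ge1/(n\omega)$. By Proposition 4, for each $\varepsilon\in(0,1)$ and with probability tending to one,
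$$\sup_{\mathcal C\setminus\mathcal M_n}nI(\mu_n(C),\mu(C))\le\frac{\log N_n+(6d+3)\log\ell}{1-\varepsilon}. \tag{2.14}$$
For small $\varepsilon$ the right side is eventually less than $(\gamma+\frac12)\ell$. As $b_n\sim(\gamma+1)\ell$, this proves (1.2).

A set that survives trimming has $n(\mu_n(C)\vee\mu(C))>k_n$. For such sets outside $\mathcal M_n$, (2.14), (2.4) and $\ell=o(k_n)$ give $\mu_n(C)/\mu(C)\to1$ uniformly. By (2.5), both standardized processes are then at most $((2\gamma+1+o(1))\ell)^{1/2}$ in absolute value. This proves (1.1) for the trimmed statistics.

Finally let $d\le3$ and assume (1.5). Requiring that $X_2,\dots,X_d\le X_1$ gives, for every $\varepsilon>0$,
$$K_d(s)\ge(s\lambda^{-\varepsilon})^{d-1}\bigl(K(s)-K(s\lambda^{-\varepsilon})\bigr)=s^d\lambda^{\gamma-(d-1)\varepsilon+o(1)}.$$

For the upper bound we use a sampling argument in the manner of Clarkson and Shor (1989). They show that half-spaces cut off at most $cm$ nonempty subsets of size at most 3 from any $m$ points in $\mathbb R^d$, $d\le3$. The same holds for orthants. Indeed, after each coordinate is replaced by 4 raised to its rank, $x\le t$ is equivalent to $\sum_jx_j/t_j\le3$ whenever $x$ is one of the points and $t$ is a componentwise maximum of some of them.

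Take a Poisson process with intensity $\mu/s$ on $\{F\le s\}$. It has $K(s)/s$ points on average. Count the ordered $d$-tuples of distinct points which span an orthant of measure at most $s$ containing no further point. The expected count is at least $e^{-1}K_d(s)/s^d$, and by the preceding paragraph it is at most $cK(s)/s$. This proves (1.4). □

**PROOF OF THEOREM 2.** Assume (iii). Since $s^d\le K_d(s)\le K(s)^d$, condition (1.4) holds with $\gamma=0$. Also $N_n\le c\ell^d$ by (2.1) and (2.3). Hence (2.14) gives $nI\le c\log\ell$ outside $\mathcal M_n$, with probability tending to one. It suffices to show that both standardized processes are $o_P(\ell^{1/2})$ there.

Write $a=\mu_n(C)$, $p=\mu(C)$ and $I=I(a,p)$. By (2.4),
$$\frac{n(a-p)^2}z\le4nI+\frac{16(nI)^2}{nz}\qquad\text{for }z\in\{a,p\},\ z>0.$$
This settles $\hat T_n$, for which $na\ge1$, while $1-a\ge\frac14$ eventually by the Glivenko-Cantelli theorem. It also settles $T_n$ on the sets with $np\ge\ell^{-1/2}$.

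Suppose that $np<\ell^{-1/2}$ and $k=na\ge1$. Then
$$nI\ge k\log(k/(np))-k\ge k(\tfrac12\log\ell-1),$$
so $k\le c$. Fix $A>0$. By (iii), $n\mu(D(A/(n\ell)))\to0$. So, with probability tending to one, every set containing an observation has $np>A/\ell$, and then $n(a-p)^2/p\le c^2\ell/A$. Sets with $k=0$ contribute only $np<1$. As $A$ is arbitrary, we obtain (i) and the last assertion of the theorem.

Assume (i). Since $T_n\ge0$ and $\Gamma$ is unbounded below, $\tau_n/a_n\to\infty$. This gives (ii).

Assume (ii). As $T_n$ dominates the corresponding statistic of the first coordinate, $\tau_n\to\infty$. Put $v_n=1/(16n\tau_n^2)$. If $F(X_i)\le v_n$ for some $i\le n$, choose $t\ge X_i$ with $F(t)=v_n$. For large $n$ this shows that
$$T_n\ge(1-nv_n)(nv_n)^{-1/2}\ge2\tau_n.$$
Hence $nK(v_n)\to0$.

Next, $\sqrt2\,T_{2n}$ is bounded by a sum of two copies of $T_n$, so $\tau_{2n}\le(\sqrt2+o(1))\tau_n$. Thus $v_{2n}\ge v_n/5$ for $n\ge n_0$. From now on $n_0$ and $n\ge n_0$ are powers of 2. For $0<s\le v_{n_0}$, let $n(s)$ be the first $n$ with $v_{2n}<s$. Then $s\le v_{n(s)}<5s$ and $n(s)\le1/s$, and so
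$$K(s)/s\le80\,\tau_{n(s)}^2\,n(s)K(v_{n(s)})=o(\tau_{n(s)}^2)\qquad(s\downarrow0). \tag{2.15}$$
Therefore (iii) follows once we know that $\tau_n^2/\ell$ is bounded.

Suppose it is not, and let $n$ run through the indices at which $\tau_n^2/\ell$ sets a record. Then $\tau_n^2/\ell\to\infty$, and $\tau_n$ exceeds its predecessors. If $2v_n\le s\le v_{n_0}$, then $n(s)\le n$. So (2.15) and (2.1) give
$$\mu(D(s))/s=o(\tau_n^2)\qquad\text{uniformly for }2v_n\le s\le\tfrac12 .$$

Fix $A\ge2$. With probability tending to one $D(Av_n)$ contains no observation, and then $\mathcal C(0,Av_n)$ contributes $o(1)$ to $T_n$. For $s\ge Av_n$, let $Z_s=\sup_{\mathcal C(s/2,s)}|\alpha_n(C)|$. This class contributes at most $2Z_ss^{-1/2}$ to $T_n$, and $EZ_s=o(\tau_ns^{1/2})$ uniformly, by Fact 1. Fact 2(b) with $y=\tau_ns^{1/2}/8$ yields
$$P(2Z_ss^{-1/2}>\tau_n/2)\le\exp(-\tau_n^2/256)+\exp(-(s/v_n)^{1/2}/320).$$
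Sum over the $O(\log(n\tau_n^2))$ dyadic $s\in[Av_n,\frac12]$. The first terms add up to $o(1)$, since $\tau_n^2/\ell\to\infty$. The second terms add up to less than $\frac12$ if $A$ is large. Thus $P(T_n\le\tau_n/2)\ge\frac12-o(1)$, contradicting (ii). □

**PROOF OF THE COROLLARY.** Here $\mu$ is uniform, and $\gamma=d-1$ by Remark 1. Let $w_n=(2b_n)^{1/2}$, with $b_n$ as in (1.6). It suffices to show that $P(V_n\le w_n)\to e^{-1}$, for then Proposition 3 gives $b_n-u_n^2/2\to0$.

Complements of orthants need only one container. By the argument for (2.11), they contribute at most $((2+o_P(1))\ell)^{1/2}$ to $V_n$, and since $d\ge2$ they can be discarded. Let $V_n^\pm$ be the supremum of $\pm W(C)/\mu(C)^{1/2}$ over the orthants in $\mathcal M_n$.

In the coordinates $t_j=e^{-2z_j}$ this field is stationary, with covariance $\exp(-\sum_j|z_j-z_j'|)$. Theorem 3.1 of Soja-Kukieła (2018) gives the following for this field. If $\mathcal J$ is a bounded Jordan measurable set of positive volume and $L^dv^{2d}(1-\Phi(v))\to\theta\in(0,\infty)$ with $v\to\infty$, then the supremum over $L\mathcal J$ is at most $v$ with probability tending to $\exp(-\theta\,\mathrm{vol}\,\mathcal J)$.

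For $v=w_n+O(1/L)$ we have $\theta=2^{d-1}d!$. For every small $\varepsilon>0$, our index set divided by $L$ eventually lies between $\{z\ge0:\varepsilon\le\sum z_j\le\frac12-\varepsilon\}$ and the simplex $\{z\ge0:\sum z_j\le\frac12\}$, whose volume is $2^{-d}/d!$. Hence $P(V_n^\pm\le v)\to e^{-1/2}$.

Repeat the construction leading to (2.10), now deleting a residue class that avoids the maximizing layers of both $V_n^+$ and $V_n^-$ with probability at least $1-2/\ell$. This gives independent pairs $(U_i^+,U_i^-)$ with $V_n^\pm=\max_iU_i^\pm+o_P(1/L)$. By (2.11) the probabilities $P(U_i^\pm>v)$ are uniformly small, so $\sum_iP(U_i^\pm>v)\to\frac12$.

Nonnegatively correlated Gaussian variables are associated (Pitt (1982)), which implies
$$P(U_i^+>v,\ U_i^->v)\le P(U_i^+>v)P(U_i^->v).$$
Therefore $\sum_iP(U_i^+\vee U_i^->v)\to1$, and $P(V_n\le w_n)\to e^{-1}$. □
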